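\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{The optimal variance of uniformly ergodic\\ Markov chain quasi-Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Markov chain quasi-Monte Carlo a sampler is run on evenly distributed inputs instead of independent ones. We determine how much this can gain. To every update function of a uniformly ergodic chain and every bounded integrand we attach a residual variance $\sigma_*^2$, given by two copies of the chain which share their inputs. One explicit randomized driver has mean square error $(\sigma_*^2+o(1))/n$ for all such samplers and integrands. No weakly completely uniformly distributed driver with distinct inputs does better in a way that survives small measure-preserving changes of the inputs. In this sense the star-discrepancy can be made $o(n^{-1/2})$ if and only if the stationary state is a function of the past inputs. For random walk Metropolis on a convex body with a Lipschitz log-density, this condition holds in dimension one. It fails in every higher dimension, where the variance can be reduced by a bounded factor only. For truncated Gaussian targets we compute the factor as the dimension tends to infinity. At the usual acceptance rate $0.234$ it is about $2.2$.
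\end{abstract}

\noindent\emph{AMS subject classifications.} Primary 60J22, 65C40; secondary 65C05, 11K45, 37H10.

\noindent\emph{Keywords.} Markov chain quasi-Monte Carlo, discrepancy theory, asymptotic variance, synchronization, random walk Metropolis.

\section{Introduction}

A Markov chain Monte Carlo algorithm estimates the mean $\pi(f)=\int_G f\,\rd\pi$ by averaging $f$ along a path $x_i=\varphi(x_{i-1};u_i)$, $1\le i\le n$, where $\varphi$ is the update function of the sampler. With independent uniform inputs $u_i\in[0,1]^s$, the mean square error is asymptotically $\sigma^2(f)/n$. Markov chain quasi-Monte Carlo keeps $\varphi$ and uses a more evenly distributed driver sequence, normally a completely uniformly distributed (CUD) one or a randomization of it \cite{OT05,TO08}. Experiments show large gains and apparently faster rates for several Gibbs samplers \cite{DH25}. For Metropolis algorithms the gains are often modest. We refer to \cite[Section~9.2]{Ow26} and \cite[Section~1]{DDPZ26} for recent accounts.

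Consistency on continuous state spaces was proved by Chen, Dick and Owen \cite{CDO11} under a coupling or contraction assumption. Faster rates under stronger assumptions of this kind are due to Chen \cite{Ch11} and, for Langevin algorithms, Liu \cite{Li23}. Dick, Rudolf and Zhu \cite{DRZ16} assumed only uniform ergodicity and showed that some driver sequence gives discrepancy $O(\sqrt{\log n/n})$. Dick and Rudolf \cite{DR14} obtained almost $n^{-1}$ for chains which can move between any two states in one step. In both papers the driver depends on the chain. Recent rates for Metropolis algorithms \cite{DDPZ26} concern Array-RQMC, which runs a population of chains rather than one path.

Two points in \cite{DRZ16} motivate our work. The first is its proof that the exponent $1/2$ is optimal for general test sets. That proof uses a lower bound valid for all point sets, so it does not say whether the Markov dynamics is itself an obstacle. The second is the observation that the faster rates known at the time all came from situations in which direct simulation is possible in principle. We show that this observation reflects a theorem, and we measure the obstacle exactly.

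Run the chain in stationarity on independent inputs. The past inputs may or may not determine the present state. If they do, then $\varphi$ gives a direct, if infinite, simulation of $\pi$, and we call $\varphi$ \emph{synchronizing}. In general a part $\sigma_*^2(f)\le\sigma^2(f)$ of the asymptotic variance is not explained by the inputs. We call it the \emph{residual variance}. Our main result is
\begin{equation}\label{eq:minimax}
 \min_{\cU}\ \sup_T\ \limsup_{n\to\infty}\ n\,\E\Big(\frac1n\sum_{i=1}^n f(x_i)-\pi(f)\Big)^2=\sigma_*^2(f).
\end{equation}
Here $\cU$ runs over all weakly CUD drivers with distinct inputs, $T$ runs over the measure-preserving maps of $[0,1]^s$ in any given neighborhood of the identity, and $x_i=\varphi(x_{i-1};T(u_i))$. Such a map changes neither the transition kernel nor the law of the random map $\varphi(\cdot\,;U)$. The identity holds for every measurable update function of a uniformly ergodic chain and every bounded $f$, and a single explicit driver attains the minimum for all of them. In the same sense, the star-discrepancy can be made $o(n^{-1/2})$ exactly when $\varphi$ is synchronizing.

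We then study the standard random walk Metropolis algorithm on a convex body in $\R^d$. For $d=1$ and a Lipschitz log-density it is synchronizing, although two paths with different starting points almost surely never meet. For $d\ge2$ we prove $\sigma_*^2(f)\ge c\,\sigma^2(f)$ for all $f$. Here the lower bound takes a concrete form. Let a weakly CUD driver prescribe the first $b$ binary digits of each input, and let the remaining digits be random. Then the variance reduction is at most $1/c$, whatever the driver and however large $b$ is. For a truncated standard Gaussian target in high dimension we compute $\sigma_*^2$ for a coordinate. At the optimal scaling of \cite{RGG97} the mean square error can be lowered from about $3.02\,d/n$ to about $1.39\,d/n$ and no further. No step size $\ell/\sqrt d$ brings it below $0.318\,d/n$. We know of no earlier lower bounds of this kind for Markov chain quasi-Monte Carlo.

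Some perturbation is unavoidable in the lower bound, because a driver can be tailored to one exact update formula (Remark~\ref{rem:needed}). We do not exclude such drivers, for the Metropolis algorithm or any other. We show that their advantage is unstable. The maps $T$ that we construct are irregular at small scales, and we make no claim for smooth ones. Our results are also asymptotic: the optimal driver serves to show that the bound is exact, and its error may approach the limit slowly.

Several ideas come from elsewhere. The form of \eqref{eq:minimax} follows the local asymptotic minimax theorem of statistics \cite{Ha72}, with tailored drivers in the role of superefficient estimators. Stein \cite{St87} showed that Latin hypercube sampling leaves the variance of a residual, and Owen \cite{Ow97} that scrambled nets have variance $o(1/n)$ for every square-integrable function. Our maps $T$ use a version of Owen's nested scrambling \cite{Ow95}. The description of synchronization by the two-point motion is standard for random dynamical systems \cite{Ba91} and appears as endogeny in \cite{AB05}. Papp and Sherlock \cite{PS22} derived the high-dimensional differential equation for two Metropolis chains with common random numbers and identified its fixed points. Their stable fixed point enters our constant. We have to prove in addition that the stationary pair selects it.

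Section~\ref{sec:back} fixes notation and Section~\ref{sec:res} introduces the residual variance. Section~\ref{sec:best} proves the two halves of \eqref{eq:minimax}, and Section~\ref{sec:rwm} treats the Metropolis algorithm. The appendices contain a chaining argument and two technical proofs for that algorithm.

\section{Background and notation}\label{sec:back}

Throughout, $G\subseteq\R^d$ is a Borel set, $I=[0,1]^s$, $\lambda$ is Lebesgue measure on $I$ or a power of $I$, and $Z$ is a standard normal variable. The constants $c,C>0$ may change from line to line.

\subsection{Driver sequences and discrepancy}

We use terminating binary expansions where possible, except that $1=0.11\ldots$. The $j$th \emph{digit} of $u\in I$ is the element of $\Sigma=\{0,1\}^s$ formed by the $j$th digits of its coordinates. The points which share their first $b$ digits with $u$ form the \emph{cube of level $b$} denoted by $[u]_b$.

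\begin{definition}[Driver]
A driver $\cU$ consists of random or deterministic sequences $(U_{n,1},\dots,U_{n,n})\in I^n$ for infinitely many $n$. It is \emph{weakly CUD} if, for every $k$ and every box $B\subseteq I^k$,
\[
 \frac1n\,\#\{0\le i\le n-k:(U_{n,i+1},\dots,U_{n,i+k})\in B\}\to\lambda(B)\quad\text{in probability.}
\]
It is \emph{admissible} if, in addition, $U_{n,1},\dots,U_{n,n}$ are almost surely distinct for each $n$.
\end{definition}

The weak CUD property \cite{TO08} is necessary for a driver to be consistent for all uniformly ergodic chains. To see this, consider the chain whose state is the list of the last $k$ inputs.

For points $P_n=(x_1,\dots,x_n)$ in $G$, a probability measure $\pi$ and a class $\mathscr A$ of Borel test sets, put
\[
 e_n(f)=\frac1n\sum_{i=1}^nf(x_i)-\pi(f),\qquad D^*_{\mathscr A,\pi}(P_n)=\sup_{A\in\mathscr A}|e_n(1_A)|.
\]
A finite family $\Gamma_\delta$ of Borel sets is a \emph{$\delta$-cover} if each $A\in\mathscr A$ satisfies $A^-\subseteq A\subseteq A^+$ for some $A^\pm\in\Gamma_\delta$ with $\pi(A^+\setminus A^-)\le\delta$. Then
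\begin{equation}\label{eq:cover}
 D^*_{\mathscr A,\pi}(P_n)\le\max_{A\in\Gamma_\delta}|e_n(1_A)|+\delta .
\end{equation}
We say that $\mathscr A$ has \emph{polynomial covers} if one can take $|\Gamma_\delta|\le C\delta^{-C}$ for $0<\delta\le1$. The anchored boxes $G\cap\prod_j(-\infty,\xi_j)$, which define the star-discrepancy, have polynomial covers for every $\pi$. One takes products of $(\delta/d)$-covers by open or closed half-lines for the marginals.

\subsection{Markov chains}

Let $\varphi\colon G\times I\to G$ be measurable. It is an update function for the kernel $K(x,A)=\lambda\{u:\varphi(x;u)\in A\}$, whose Markov operator is denoted by $P$. We always assume that $K$ has a stationary distribution $\pi$ and is uniformly ergodic with $(\alpha,M)$. This means that $0\le\alpha<1$ and
\[
 \|K^j(x,\cdot)-\pi\|_{\rm tv}=\sup_A|K^j(x,A)-\pi(A)|\le M\alpha^j\qquad(x\in G,\ j\ge1).
\]
The starting point $x_0\in G$ is fixed and arbitrary. All integrands $f$ are bounded and measurable. Put
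\[
 g=\sum_{j\ge0}\big(P^jf-\pi(f)\big),\qquad m(x,u)=g(\varphi(x;u))-Pg(x).
\]
Then $\|g\|_\infty\le C\|f\|_\infty$ with $C=C(\alpha,M)$, $g-Pg=f-\pi(f)$, and $\int_I m(x,u)\,\rd u=0$ for every $x$. Any inputs and the resulting path satisfy
\begin{equation}\label{eq:mart}
 n\,e_n(f)=\sum_{i=1}^nm(x_{i-1},u_i)+Pg(x_0)-Pg(x_n).
\end{equation}
For independent uniform inputs the sum is a martingale. Azuma's inequality then gives the Hoeffding bound of \cite{GO02},
\begin{equation}\label{eq:hoef}
 \P\big(n|e_n(f)|>t\|f\|_\infty\big)\le C\exp(-ct^2/n),
\end{equation}
with constants depending only on $(\alpha,M)$. The asymptotic variance is
\begin{equation}\label{eq:sigma}
 \sigma^2(f)=\int_G\int_Im(x,u)^2\,\rd u\,\pi(\rd x)=\pi\big((f-\pi(f))(g+Pg)\big)\le C\|f\|_\infty\,\pi(|f|).
\end{equation}

\begin{definition}[Recoding]
A recoding is a Borel map $T\colon I\to I$ which preserves $\lambda$. It is \emph{$\eps$-small} if $\lambda\{u:\|T(u)-u\|_\infty>\eps\}\le\eps$. We write $\varphi^T(x;u)=\varphi(x;T(u))$.
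\end{definition}

\section{On the residual variance of an update function}\label{sec:res}

Let $(X_i,W_i)_{i\in\mathbb Z}$ be the stationary chain together with its inputs. Thus $X_i$ has law $\pi$, $X_i=\varphi(X_{i-1};W_i)$, and $W_{i+1},W_{i+2},\dots$ are independent, uniform and independent of $\mathcal F_i=\sigma(X_j,W_j:j\le i)$. Put $\cW_i=\sigma(W_j:j\le i)$ and $m_i=m(X_{i-1},W_i)$.

\begin{definition}[Residual variance]
The residual variance of $f$ is
\[
 \sigma_*^2(f)=\E\Var(m_1\mid\cW_1).
\]
The update function is \emph{synchronizing} if $X_0$ is almost surely equal to a measurable function of $W_0,W_{-1},\dots$.
\end{definition}

Let $\mu_i$ be the conditional law of $X_i$ given $\cW_i$, and put $\pi^{(2)}=\E[\mu_0\otimes\mu_0]$. The \emph{two-point motion} is the chain on $G^2$ which moves from $(x,y)$ to $(\varphi(x;W),\varphi(y;W))$, with one uniform input $W$. We denote its kernel by $K_2$.

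\begin{lemma}\label{lem:two}
\begin{enumerate}[(i)]
\item The measure $\pi^{(2)}$ is symmetric, has marginals $\pi$ and is invariant for $K_2$. Moreover $\pi^{(2)}(A\times B)=\lim_{k\to\infty}(\pi\otimes\pi)K_2^k(A\times B)$ for all Borel sets $A,B$.
\item We have
\begin{equation}\label{eq:formula}
 \sigma_*^2(f)=\frac12\int_{G^2}\int_I\big(m(x,u)-m(y,u)\big)^2\,\rd u\,\pi^{(2)}(\rd x,\rd y).
\end{equation}
In particular $\sigma_*$ is a seminorm, $\sigma_*\le\sigma$, and $\varphi$ and $\varphi^T$ have the same $\sigma_*$.
\item The following are equivalent: $\varphi$ is synchronizing; $\pi^{(2)}$ is concentrated on the diagonal; $\sigma_*(f)=0$ for all $f$; $\sigma_*(1_A)=0$ for all anchored boxes $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $W_1$ is independent of $\mathcal F_0$, the conditional law of $X_0$ given $\cW_1$ is $\mu_0$. Hence $\mu_1$ is the image of $\mu_0$ under $\varphi(\cdot\,;W_1)$. This gives the invariance and \eqref{eq:formula}. Further,
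\[
 (\pi\otimes\pi)K_2^k(A\times B)=\E\big[\P(X_0\in A\mid W_{1-k},\dots,W_0)\,\P(X_0\in B\mid W_{1-k},\dots,W_0)\big],
\]
and martingale convergence completes (i). A recoding does not change $K_2$, so it changes neither $\pi^{(2)}$ nor \eqref{eq:formula}.

The first two statements in (iii) both say that $\mu_0$ is almost surely a point mass, and they imply the other two. By \eqref{eq:sigma}, the sets $A$ with $\sigma_*(1_A)=0$ form a Dynkin system. So the fourth statement extends to all Borel sets, and then to all $f$. Finally suppose that $\sigma_*=0$, and let $(X,Y)$ and $(X',Y')$ be consecutive states of the two-point motion with law $\pi^{(2)}$. For bounded $h$, formula \eqref{eq:formula} with $f=h-Ph$ gives $h(X')-h(Y')=Ph(X)-Ph(Y)$ almost surely. Therefore
\[
 \E|h(X)-h(Y)|=\E|P^jh(X)-P^jh(Y)|\to0\qquad(j\to\infty),
\]
and $X=Y$ almost surely.
\end{proof}

\begin{example}[Direct simulation]\label{ex:direct}
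Let $\pi$ be uniform on $[0,1]$. The update function $\varphi(x;u)=u$ is synchronizing. The update function $\varphi(x;u)=x+u\bmod1$ has the same kernel, but $\pi^{(2)}=\pi\otimes\pi$ and $\sigma_*=\sigma$. Thus the kernel does not determine the residual variance.
\end{example}

\begin{example}[Coupling regions]
Suppose, as in \cite{CDO11}, that on a subset of $I^k$ of positive measure the result of $k$ updates does not depend on the starting point. Almost surely some past block of inputs lies in that set, so $\varphi$ is synchronizing. An example is the independence Metropolis sampler with bounded importance weights.
\end{example}

\section{On the best possible driver sequences}\label{sec:best}

\subsection{A driver which attains the residual variance}

We define a driver $\cU^*$ that depends only on $s$. It uses independent inputs most of the time and then evens out the numbers of blocks in small cubes. Put
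\[
 k=\lfloor(\log n)^{1/3}\rfloor,\quad N=2^{sk^2},\quad r=\lceil(\log n)^2\rceil,\quad t=\lceil n^{3/5}\rceil,\quad J=\Big\lfloor\frac{n-Nt(r+k)}{Nk}\Big\rfloor .
\]
A \emph{block} is a string of $k$ inputs. The space $I^k$ of blocks consists of $N=n^{o(1)}$ cubes of side $2^{-k}$. For the finitely many $n$ with $k<1$ or $J<1$, use independent inputs. Otherwise proceed as follows, with fresh randomness for each draw.
\begin{enumerate}
\item Draw $NJ$ uniform blocks. Let $n_B$ be the number of them in the cube $B$.
\item If $n_B\le J+t$ for all $B$, make a list containing each cube $B$ exactly $J+t-n_B$ times. Otherwise list each cube $t$ times. For each of the $Nt$ entries, append $r$ uniform inputs and then one block drawn uniformly from the listed cube.
\item Fill the remaining positions, fewer than $Nk$, with uniform inputs.
\end{enumerate}
Step 1 supplies all but $n^{3/5+o(1)}$ inputs, so $\cU^*$ is admissible.

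\begin{theorem}\label{thm:upper}
Let $\varphi$ be any update function of a uniformly ergodic kernel, and use the driver $\cU^*$.
\begin{enumerate}[(i)]
\item For every $f$ we have $\sqrt n\,e_n(f)\to\sigma_*(f)Z$ in distribution and $n\,\E e_n(f)^2\to\sigma_*^2(f)$.
\item If $\varphi$ is synchronizing and $\mathscr A$ has polynomial covers, then $\sqrt n\,D^*_{\mathscr A,\pi}(P_n)\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $|f|\le1$. For a block $w=(w_1,\dots,w_k)$ put $F(x,w)=\sum_{i=1}^km(y_{i-1},w_i)$, where $y_0=x$ and $y_i=\varphi(y_{i-1};w_i)$. For $w$ in the cube $B$ put
\[
 \bar F(B)=N\int_G\int_BF(y,v)\,\rd v\,\pi(\rd y),\qquad R(x,w)=F(x,w)-\bar F(B).
\]
Then $|R|\le Ck$ and $\sum_B\bar F(B)=0$. Moreover, for every $x$ and every $B$,
\begin{equation}\label{eq:center}
 \int_{I^k}R(x,w)\,\rd w=0,\qquad\int_G\int_BR(y,w)\,\rd w\,\pi(\rd y)=0 .
\end{equation}
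Let $\cM_n(f)$ be the sum of $R(x,w)$ over the blocks $w$ of Step 1, where $x$ is the state at the start of the block. By \eqref{eq:center} it is a martingale sum, and it is linear in $f$.

By Hoeffding's inequality, the first alternative in Step 2 holds except with probability $N\exp(-2n^{1/5})$. When it holds, every cube receives exactly $J+t$ blocks in total. We may then replace $F$ by $R$ for all blocks in \eqref{eq:mart} without changing the sum. After this replacement each entry of the list contributes a term of size at most $C(r+k)$. Given everything before that entry, the $r$ uniform inputs contribute mean zero and lead to a state whose law is within $M\alpha^r$ of $\pi$. By \eqref{eq:center}, the conditional mean of the term is therefore $O(k\alpha^r)$. Step 3 contributes $O(Nk)$. Azuma's inequality for the $Nt=n^{3/5+o(1)}$ entries now gives
\begin{equation}\label{eq:rem}
 \P\big(|n\,e_n(f)-\cM_n(f)|>n^{2/5}\big)\le\exp(-n^{1/6})
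\end{equation}
for $n\ge n_0(\alpha,M,s)$.

The predictable variation of $\cM_n(f)$ is $V_n(f)=\sum_{j=0}^{NJ-1}v(x_{jk})$, where $v(x)=\int R(x,w)^2\,\rd w\le Ck^2$. The kernel $K^k$ is uniformly ergodic with $(\alpha,M)$, so \eqref{eq:hoef} gives
\begin{equation}\label{eq:var}
 \P\big(|V_n(f)-NJ\,\pi(v)|>n^{3/5}\big)\le\exp(-n^{1/6})
\end{equation}
for $n\ge n_0(\alpha,M,s)$.

To compute $\pi(v)$, let $\mathcal H_i=\sigma([W_1]_k,\dots,[W_i]_k)$ in the stationary chain. For $i\le k$ we have $\E[m_i\mid\mathcal H_k]=\E[m_i\mid\mathcal H_i]$. The conditional mean of this variable given $\mathcal F_{i-1}$ is $\E[m_i\mid\mathcal H_{i-1}]=0$. So the variables $m_i-\E[m_i\mid\mathcal H_i]$ are martingale differences, and
\begin{equation}\label{eq:piv}
 \pi(v)=\E\Var\Big(\sum_{i=1}^km_i\Bigm|\mathcal H_k\Big)=\sum_{i=1}^k\E\Var(m_i\mid\mathcal H_i)\le k\,\sigma^2(f).
\end{equation}
For $j\le i\le k$, the $i$th term lies between $\sigma_*^2(f)$ and $\E\Var(m_1\mid[W_{2-j}]_j,\dots,[W_1]_j)$. The latter tends to $\sigma_*^2(f)$ as $j\to\infty$, because the conditioning fields increase to $\cW_1$. Hence $\pi(v)/k\to\sigma_*^2(f)$.

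Since $NJk/n\to1$, it follows that $V_n(f)/n\to\sigma_*^2(f)$ in probability and in mean. The increments of $\cM_n(f)$ are $O(k)=o(\sqrt n)$. The martingale central limit theorem \cite[Corollary~3.1]{HH80}, the identity $\E\cM_n(f)^2=\E V_n(f)$ and \eqref{eq:rem} prove (i). Part (ii) is proved in Appendix~\ref{app:chain}.
\end{proof}

\subsection{Optimality of the residual variance}

We first consider drivers which leave a little independent randomness in each input. Let $\Omega$ be a finite set of labels, and let $\kappa_\omega$, $\omega\in\Omega$, be probability measures on $I$ with average $\lambda$. Put $Q_\omega(x,A)=\kappa_\omega\{u:\varphi(x;u)\in A\}$. For a word $w=\omega_1\cdots\omega_j$ put $Q_w=Q_{\omega_1}\cdots Q_{\omega_j}$ and
\[
 \beta(w)=\sup_{x,y\in G}\|Q_w(x,\cdot)-Q_w(y,\cdot)\|_{\rm tv}.
\]
This is Dobrushin's coefficient, which is submultiplicative under concatenation. We call the family $(\kappa_\omega)$ \emph{mixing} if $\beta(w)<1$ for some word $w$. If $\kappa_\omega\ge\eps\lambda$ for all $\omega$, with $\eps>0$, then the family is mixing for every $\varphi$. Indeed, $Q_\omega\ge\eps K$, and so $\beta(w)\le1-\eps^j(1-2M\alpha^j)$ for words of length $j$.

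\begin{definition}[Trailing digits]
The update function \emph{mixes in the trailing digits} if, for every $b$, the uniform distributions on the cubes of level $b$ form a mixing family.
\end{definition}

A \emph{loss} is a continuous nondecreasing function $\chi\colon[0,\infty)\to[0,\infty)$. The choice $\chi(t)=t^2$ gives the mean square error, and bounded losses give statements in probability.

\begin{proposition}\label{prop:noise}
Let $(\kappa_\omega)$ be a mixing family. Let $w^{(n)}\in\Omega^n$ be random words in which the frequency of every fixed word of length $j$ tends to $|\Omega|^{-j}$ in probability. Given $w^{(n)}=\omega_1\cdots\omega_n$, draw the inputs independently from $\kappa_{\omega_1},\dots,\kappa_{\omega_n}$. Then, for every $f$ and every loss $\chi$,
\[
 \liminf_{n\to\infty}\E\chi\big(\sqrt n\,|e_n(f)|\big)\ge\E\chi\big(\sigma_*(f)|Z|\big).
\]
\end{proposition}

\begin{proof}
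We may assume that the words $w^{(n)}$ are deterministic, by passing to subsequences along which all frequencies converge almost surely and using Fatou's lemma. We may also assume $|f|\le1$, $\pi(f)=0$ and $\sigma_*=\sigma_*(f)>0$.

For a word $w$ of length $L$, consider the chain started at $x$ with successive kernels given by $w$. Let $v(x,y,w)\in[0,L^2]$ be the conditional variance of $\sum_{i=1}^Lf(x_i)$ given $x_L=y$. We fix a jointly measurable version valid for every $x$, which is possible since $G$ is a standard Borel space. For a sequence of labels write $\beta_{i,j}=\beta(\omega_{i+1}\cdots\omega_j)$, with $\beta_{i,i}=1$.

\emph{Step 1: independent labels.} Given the stationary chain and its inputs, draw labels $\omega_i$ independently, giving $\omega$ the probability $|\Omega|^{-1}(\rd\kappa_\omega/\rd\lambda)(W_i)$. These labels are independent and uniform. Conditionally on $\cG=\sigma(\omega_i:i\in\mathbb Z)$, the $X_i$ form a Markov chain with kernels $Q_{\omega_i}$. Counting disjoint occurrences of a word with $\beta<1$ shows that $\E\beta_{0,r}\le C\gamma^r$ for some $\gamma<1$. Put $S=\sum_{i=1}^Lf(X_i)$ and
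\[
 \bar v_L=\E\,v(X_0,X_L,\omega_1\cdots\omega_L)=\E\Var(S\mid\cG,X_0,X_L).
\]
We claim that, with $C$ independent of $L$,
\begin{equation}\label{eq:vL}
 \sqrt{\bar v_L}\ge\sqrt L\,\sigma_*-C .
\end{equation}

Let $\cW$ be generated by all $W_i$. Given $\cW$, the labels are independent of the chain, so $\E\Var(S\mid\cG)\ge\E\Var(S\mid\cW)$. The variables
\[
 m_i-\E[m_i\mid\cW]=m_i-\int_Gm(x,W_i)\,\mu_{i-1}(\rd x)
\]
are martingale differences of variance $\sigma_*^2$. By \eqref{eq:mart} we get $\|S-\E[S\mid\cG]\|_2\ge\sqrt L\,\sigma_*-C$.

It remains to bound the effect of conditioning on the endpoints. Put
\[
 \xi_i=\E[f(X_i)\mid\cG,X_0,X_L]-\E[f(X_i)\mid\cG].
\]
Given $\cG$, this is a function of $(X_0,X_L)$ bounded by $2$. Also, the conditional law of $(X_0,X_i,X_L)$ is within $\beta_{0,i}+\beta_{i,L}$ in total variation of the product of its marginals. Hence
\[
 \E[\xi_i^2\mid\cG]=\E\big[\xi_i\,(f(X_i)-\E[f(X_i)\mid\cG])\bigm|\cG\big]\le8(\beta_{0,i}+\beta_{i,L}).
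\]
Thus $\sum_{i=1}^L\|\xi_i\|_2\le C$, and \eqref{eq:vL} follows. We now fix $0<\tau<\sigma_*$ and an $L$ with $\bar v_L/L>\tau^2$.

\emph{Step 2: the given labels.} For the chain driven by $w^{(n)}$ put
\[
 v_i=v(x_i,x_{i+L},\omega_{i+1}\cdots\omega_{i+L}),\qquad0\le i\le n-L.
\]
Fix $r$ and let $i\ge r$. Restarting the chain at $x_0$ at time $i-r$ changes $\E v_i$ by at most $L^2\beta_{i-r,i}$ and turns it into a fixed function of $\omega_{i-r+1}\cdots\omega_{i+L}$. The same approximation holds, given $\cG$, in Step 1. The convergence of word frequencies therefore gives
\[
 \limsup_{n\to\infty}\Big|\frac1n\sum_i\E v_i-\bar v_L\Big|\le CL^2\gamma^r .
\]
Letting $r\to\infty$, we can choose a residue class $\mathcal R_n$ modulo $L$ such that $n^{-1}\sum_{i\in\mathcal R_n}\E v_i\ge\bar v_L/L-o(1)$.

Put $B_n^2=\sum_{i\in\mathcal R_n}v_i$. For $j\ge i+L+r$ the Markov property gives $|\operatorname{Cov}(v_i,v_j)|\le L^4\beta_{j-r,j}$. Hence $\limsup_n\Var(B_n^2/n)\le CL^4\gamma^r$ for every $r$. It follows that $\P(B_n^2\ge n\tau^2)\to1$.

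\emph{Step 3: normal approximation.} Condition on the states at all times in the residue class $\mathcal R_n$. The sums of $f$ over the complete blocks between these times are then independent and bounded by $L$, and their variances add up to $B_n^2$. At most $2L$ terms lie outside these blocks. Among intervals of a given length, the centered one has the largest normal probability. On the event $B_n^2\ge n\tau^2$, the Berry--Esseen theorem thus bounds the conditional probability of $\{\sqrt n|e_n(f)|\le t\}$ by
\[
 \P(\tau|Z|\le t)+CL/(\tau\sqrt n).
\]
Letting $n\to\infty$ and then $\tau\uparrow\sigma_*$ gives $\liminf_n\P(\sqrt n|e_n(f)|>t)\ge\P(\sigma_*|Z|>t)$ for all $t\ge0$. Integrate against $\rd\chi(t)$ and apply Fatou's lemma.
\end{proof}

The bound in Proposition~\ref{prop:noise} does not depend on the amount of randomness left. This allows us to let that amount tend to zero and to absorb it into one deterministic recoding.

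\begin{theorem}\label{thm:lower}
Let $\varphi$ be an update function of a uniformly ergodic kernel. Fix $f$, a loss $\chi$ and $\eps>0$.
\begin{enumerate}[(i)]
\item For every admissible driver there is an $\eps$-small recoding $T$, independent of $n$, such that the chain with update function $\varphi^T$ satisfies
\[
 \limsup_{n\to\infty}\E\chi\big(\sqrt n\,|e_n(f)|\big)\ge\E\chi\big(\sigma_*(f)|Z|\big).
\]
\item If $\varphi$ mixes in the trailing digits, then $T$ can be chosen continuous almost everywhere, with $\|T(u)-u\|_\infty\le\eps$ for all $u$.
\item Suppose that $\varphi$ mixes in the trailing digits. Take any weakly CUD driver and any $b$, and replace all digits after the $b$th by independent uniform digits. Then the bound in (i) holds for $\varphi$ itself, with $\liminf$ in place of $\limsup$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (iii) is Proposition~\ref{prop:noise} with the cubes of level $b$ as labels. For (i), choose $b\ge1$ with $2^{1-b}\le\eps$.

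\emph{A process of labels.} A label $\omega\in\Sigma^k$ and a string $\eta_k\in\Sigma^{2k+1}$ determine a next label in $\Sigma^{k+1}$ as follows. If the first $k$ digits of $\eta_k$ vanish, which we call a reset, the next label consists of the last $k+1$ digits of $\eta_k$. Otherwise it is $\omega$ followed by the last digit of $\eta_k$.

If $\eta_k,\eta_{k+1},\dots$ are independent and uniform, there are almost surely finitely many resets. The labels then converge to a digit sequence, which defines a point of $I$. Let $\kappa_\omega$ be the law of this point. A uniform label leads to uniform labels at all later stages. Hence $(\kappa_\omega)_{\omega\in\Sigma^k}$ has average $\lambda$. A reset at the first step shows that $\kappa_\omega\ge2^{-sk}\lambda$. This family is therefore mixing.

\emph{A random recoding.} We shall choose integers $q_b\ge b$ and $q_{k+1}\ge q_k+2k+1$. For $k\ge b$ let $\zeta_k\colon\Sigma^{q_k}\to\Sigma^{2k+1}$ be random tables, with all entries independent, uniform and independent of the driver. For a point $u$ with digits $u^{(1)},u^{(2)},\dots$ put
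\[
 \eta_k(u)=\big(u^{(q_k+1)},\dots,u^{(q_k+2k+1)}\big)+\zeta_k\big(u^{(1)},\dots,u^{(q_k)}\big)\pmod2 .
\]
Start from the label $\omega_b(u)=(u^{(1)},\dots,u^{(b)})$ and use these strings to form $\omega_{b+1}(u),\omega_{b+2}(u),\dots$. Let $T(u)$ be the limit point if there are finitely many resets, and let $T(u)=u$ otherwise. This construction has two properties.
\begin{enumerate}[(a)]
\item For fixed tables and uniform $u$, the strings $\omega_b(u),\eta_b(u),\eta_{b+1}(u),\dots$ are independent and uniform. So $T$ is a recoding. It is $\eps$-small, since the probability of any reset is at most $2^{1-b}$.
\item Fix $\zeta_b,\dots,\zeta_{k-1}$ and points $u_1,\dots,u_n$ in distinct cubes of level $q_k$. Then the strings $\eta_j(u_i)$, $j\ge k$, $i\le n$, are independent and uniform. So the points $T(u_i)$ are independent with laws $\kappa_{\omega_k(u_i)}$.
\end{enumerate}

\emph{Choice of the scales.} Put $\chi_N=\min(\chi,N)$. Suppose that $q_b,\dots,q_{k-1}$ have been chosen. The tables $\zeta_b,\dots,\zeta_{k-1}$ have finitely many possible values. For each of them, the level sets of $\omega_k(\cdot)$ have equal measure and are finite unions of cubes. The labels $\omega_k(U_{n,i})$ therefore satisfy the hypothesis of Proposition~\ref{prop:noise}. Choose $n_k\ge k$ such that, for all these tables and all integers $N\le k$, inputs drawn independently from $\kappa_{\omega_k(U_{n_k,i})}$ give
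\[
 \E\chi_N\big(\sqrt{n_k}\,|e_{n_k}(f)|\big)\ge\E\chi_N(\sigma_*(f)|Z|)-1/k .
\]
Then choose $q_k$ so large that, with probability at least $1-1/k$, the points $U_{n_k,i}$ lie in distinct cubes of level $q_k$.

\emph{Conclusion.} Fix $N$. Let $Y_k\in[0,N]$ be the mean of $\chi_N(\sqrt{n_k}|e_{n_k}(f)|)$ for $\varphi^T$, taken over the driver only. It is a function of the tables. With $\mathcal T_k=\sigma(\zeta_b,\dots,\zeta_{k-1})$, property (b) gives
\[
 \E[Y_k\mid\mathcal T_k]\ge\E\chi_N(\sigma_*(f)|Z|)-(N+1)/k\qquad(k\ge\max(N,b)).
\]
For $k\ge j$ the left side is at most $\E[\sup_{i\ge j}Y_i\mid\mathcal T_k]$, which converges almost surely to $\sup_{i\ge j}Y_i$. Hence $\limsup_kY_k\ge\E\chi_N(\sigma_*(f)|Z|)$ almost surely. Fix tables for which this holds for every $N$, and let $N\to\infty$. This proves (i).

For (ii), use the same construction without resets. Then $\kappa_\omega$ is uniform on the cube $\omega$, and these families are mixing by assumption. The first $b$ digits of every label are those of $u$, so $\|T(u)-u\|_\infty\le2^{-b}$. Each digit of the limit depends on finitely many digits of $u$. Thus $T$ is continuous at every point with no dyadic rational coordinate.
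\end{proof}

\begin{corollary}\label{cor:main}
For every $\eps>0$, identity \eqref{eq:minimax} holds with $\cU$ ranging over admissible drivers and $T$ over $\eps$-small recodings. The minimum is attained by $\cU^*$. Moreover, if $\mathscr A$ is the class of anchored boxes, the following are equivalent.
\begin{enumerate}[(i)]
\item The update function $\varphi$ is synchronizing.
\item The driver $\cU^*$ gives $\sqrt n\,D^*_{\mathscr A,\pi}(P_n)\to0$ in probability for $\varphi$.
\item Some admissible driver gives $\sqrt n\,D^*_{\mathscr A,\pi}(P_n)\to0$ in probability for $\varphi^T$, for every $\eps$-small recoding $T$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\sigma_*$ is unchanged by recoding, Theorems~\ref{thm:upper} and~\ref{thm:lower} give \eqref{eq:minimax}. For the same reason Theorem~\ref{thm:upper}(ii) shows that (i) implies (ii) and (iii). If (i) fails, Lemma~\ref{lem:two} gives a box $A$ with $\sigma_*(1_A)>0$. Then Theorem~\ref{thm:upper}(i) excludes (ii), and Theorem~\ref{thm:lower}(i) with $\chi(t)=\min(t,1)$ excludes (iii).
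\end{proof}

\begin{remark}\label{rem:needed}
The recoding cannot be omitted from Theorem~\ref{thm:lower}(i). For $\varphi(x;u)=x+u\bmod1$, take $U_{n,i}=U^*_{n,i}-U^*_{n,i-1}\bmod1$, with $U^*_{n,0}=x_0$. This driver is admissible and produces the path $\cU^*$. Its error is $o(n^{-1/2})$ although $\sigma_*=\sigma$.

Nor can repeated inputs be allowed. Let $G=\{-1,1\}$ and $f(x)=x$, and let $\varphi$ change the sign of $x$ exactly when $u<1/2$. Then $\sigma_*(f)=1$. The driver $W_1,\dots,W_j,V,W_j,\dots,W_1$, with $V$ independent and uniform on $[0,1/2)$, is weakly CUD. If $T(V)<1/2$, the second half of the path cancels the first. So $n\,\E e_n(f)^2\to2\,\P(T(V)\ge1/2)$, which is at most $8\eps$ for $\eps$-small $T$.
\end{remark}

\section{On the random walk Metropolis algorithm}\label{sec:rwm}

Let $G\subset\R^d$ be a compact convex set with nonempty interior and diameter $D$. Let $\pi$ have density proportional to $e^{-H}$, where $H\colon G\to\R$ is bounded and measurable. Fix a step size $\tau>0$ and let $s=d+1$. With $\Phi$ the normal distribution function, put
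\[
 z=\tau\big(\Phi^{-1}(u_1),\dots,\Phi^{-1}(u_d)\big),\qquad
 \varphi(x;u)=\begin{cases}x+z&\text{if }x+z\in G\text{ and }u_{d+1}\le e^{H(x)-H(x+z)},\\ x&\text{otherwise.}\end{cases}
\]
Let $q$ be the density of $z$, and let $a(x,z)$ be the acceptance probability. We call an input \emph{permissive} if $u_{d+1}\le\exp(\inf H-\sup H)$. With such an input every proposal in $G$ is accepted. In particular $K(x,\cdot)\ge c\,\pi$, so $K$ is uniformly ergodic and $\sigma^2(f)\le C\Var_\pi(f)$.

The following lemma is proved in Appendix~\ref{app:digits}. It shows that all three parts of Theorem~\ref{thm:lower} apply.

\begin{lemma}\label{lem:digits}
The random walk Metropolis update function mixes in the trailing digits.
\end{lemma}

\subsection{Dependence on the dimension}

Let $(X,Y)$ have law $\pi^{(2)}$, and let $(X',Y')$ be the next state of the two-point motion. Put $\Delta=X-Y$ and $\Delta'=X'-Y'$. The difference changes only on the event $E$ that exactly one of the two chains accepts, and then $\Delta'=\Delta\pm z$. From $(x,y)$ this event has probability
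\[
 p(x,y)=\int|a(x,z)-a(y,z)|\,q(z)\,\rd z .
\]
Since $\Delta$ and $\Delta'$ have the same law, every measurable $\psi\ge0$ satisfies
\begin{equation}\label{eq:flux}
 \E[p(X,Y)\psi(\Delta)]=\E[1_E\,\psi(\Delta')]\le2\|q\|_\infty\int_{\R^d}\psi(w)\,\rd w .
\end{equation}
(Prove this first for bounded $\psi$ and then use monotone convergence.) A small difference $w$ persists for about $1/|w|$ steps. The next theorem reflects the fact that $1/|w|$ is locally integrable exactly when $d\ge2$.

\begin{theorem}\label{thm:rwm}
\begin{enumerate}[(i)]
\item If $d=1$ and $H$ is Lipschitz, then $\varphi$ is synchronizing.
\item If $d\ge2$, then $\pi^{(2)}$ gives no mass to the diagonal. There is $c=c(G,H,\tau)>0$ such that $\sigma_*^2(f)\ge c\max\{\sigma^2(f),\Var_\pi(f)\}$ for all $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We may take $G=[0,1]$. The Lipschitz condition and the boundedness of $q$ give $p(x,y)\le C|x-y|$. Suppose that $\varphi$ is not synchronizing. By symmetry $\P(\Delta>0)>0$. From a pair with $\Delta>0$, a permissive input with $Y+z\in(0,\Delta/2)$ leads to $X'\ge\Delta>2Y'$. By invariance there is therefore $h>0$ with $\P(X-2Y\ge h)>0$.

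On this event consider a permissive input with $z=w-\Delta$, where $0<w<h$. Then $X+z=Y+w\in G$, while $Y+z<0$. So $E$ occurs and $\Delta'=w$. With $\psi(w)=1_{(\eps,h)}(w)/w$, the equality in \eqref{eq:flux} gives $C\ge c\log(h/\eps)$ for all $\eps\in(0,h)$. This is a contradiction.

(ii) For distinct $x,y\in G$ put $w=x-y$. At most $2D/|w|$ translates of $G\setminus(G+w)$, by nonnegative multiples of $w$, cover $G$. So this set has volume at least $c|w|$. If $x+z$ lies in it, then $y+z\notin G$. Hence $p(x,y)\ge c|x-y|$.

Start the two-point motion from $\pi\otimes\pi$, and let $\Delta_k$ be the difference at time $k$. On the event that exactly one chain accepts at time $j$, the variable $\Delta_j$ has density at most $2\|q\|_\infty$. Splitting according to the last such time, we get for small $\eps$
\[
 \P(|\Delta_k|<\eps)\le C\eps^d+2\|q\|_\infty\sum_{j=1}^k\int_{|w|<\eps}(1-c|w|)^{k-j}\,\rd w\le C\eps^d+C\int_{|w|<\eps}\frac{\rd w}{|w|}\le C\eps^{d-1}.
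\]
Partition $G$ into finitely many sets $A$ of diameter less than $\eps$, and apply Lemma~\ref{lem:two}(i) to the squares $A\times A$. This gives $\P(X=Y)\le C\eps^{d-1}$, so the diagonal has mass zero.

If $|z|>D$, both chains reject, and then $m(x,u)-m(y,u)=f(x)-f(y)$. By \eqref{eq:formula} and invariance,
\[
 \sigma_*^2(f)\ge c\,\E(f(X)-f(Y))^2=c\,\E(f(X')-f(Y'))^2 .
\]
Let $f_Y$ equal $f$ on $G$ and $f(Y)$ outside $G$. Restricting to permissive inputs with $X+z\in G$ gives
\[
 \sigma_*^2(f)\ge c\,\E\int_G\big(f(v)-f_Y(v-\Delta)\big)^2\,\rd v .
\]
For $v\in G$ follow the points $v,v-\Delta,v-2\Delta,\dots$ until they leave $G$. This writes $f(v)-f(Y)$ as a telescoping sum of at most $2D/|\Delta|$ differences of the above form. By Minkowski's inequality, the integral is at least
\[
 \frac{|\Delta|^2}{4D^2}\int_G(f(v)-f(Y))^2\,\rd v\ge c\,|\Delta|^2\Var_\pi(f).
\]
Since $\E|\Delta|^2>0$ and $\sigma^2(f)\le C\Var_\pi(f)$, the assertion follows.
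\end{proof}

Combining this with Theorem~\ref{thm:upper}(ii), Theorem~\ref{thm:lower}(iii) and Lemma~\ref{lem:digits} gives the following statement, in which no recoding appears.

\begin{corollary}\label{cor:rwm}
For $d=1$ and Lipschitz $H$, random walk Metropolis driven by $\cU^*$ has star-discrepancy $o(n^{-1/2})$ in probability. For $d\ge2$, take any weakly CUD driver and replace the digits after the $b$th by independent uniform digits. Then
\[
 \liminf_{n\to\infty}n\,\E e_n(f)^2\ge\sigma_*^2(f)\ge c\,\sigma^2(f),
\]
where $c>0$ does not depend on the driver, on $b$ or on $f$.
\end{corollary}

\subsection{The constant in high dimensions}

The proof of Theorem~\ref{thm:rwm} uses the boundary of $G$ and gives a poor constant. We now compute the constant in a case where the boundary plays no role. Let $G=\{x:|x|\le2\sqrt d\}$, $H(x)=|x|^2/2$ and $\tau=\ell/\sqrt d$, with $\ell>0$ fixed. The truncation only serves to make the chain uniformly ergodic. In this subsection and in Appendix~\ref{app:high} the target is called $\pi_d$, and $\pi$ is the number $3.14\ldots$.

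For standard normal variables $Z_1,Z_2$ which are jointly normal with correlation $r$, put
\[
 h(r)=\E\min\big\{1,e^{-\ell Z_1-\ell^2/2},e^{-\ell Z_2-\ell^2/2}\big\},\qquad\bar a=h(1)=2\Phi(-\ell/2).
\]
Thus $\bar a$ is the limiting acceptance rate. The equation $h(\rho)=\bar a\rho$ has exactly one solution $\rho$ in $[-1,1)$; see \cite[Proposition~4]{PS22} or Lemma~\ref{lem:h} below.

\begin{theorem}\label{thm:high}
Let $f$ be the first coordinate on $\R^d$. Then
\[
 \lim_{d\to\infty}\frac{\sigma^2(f)}d=\frac4{\ell^2\bar a},\qquad
 \lim_{d\to\infty}\frac{\sigma_*^2(f)}d=\frac{4(1-\rho)}{\ell^2\bar a}.
\]
The second limit is larger than $1/\pi$ for every $\ell>0$ and tends to $1/\pi$ as $\ell\to0$.
\end{theorem}

The proof is in Appendix~\ref{app:high}. The first limit is the value given by the diffusion limit of \cite{RGG97}, and it is smallest at $\ell\approx2.38$, where it is about $3.02$. For this $\ell$, numerical integration of \eqref{eq:hprime} gives $\rho\approx0.54$. So the largest variance reduction factor, in the sense of Corollary~\ref{cor:main}, is $1/(1-\rho)\approx2.2$. If $\ell$ is tuned afresh for the quasi-Monte Carlo driver, the gain over optimally scaled Monte Carlo stays below a factor of about $9.5$.

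\appendix

\section{Proof of Theorem~\ref{thm:upper}(ii)}\label{app:chain}

Let $\mathcal C_j$ be a $2^{-j}$-cover with $|\mathcal C_j|\le C2^{Cj}$, and put $j_1=\lceil\log_2n\rceil$. After discarding unused sets, each member of $\mathcal C_j$ differs from a test set by measure at most $2^{-j}$. So each $A\in\mathcal C_j$ has a parent $A'\in\mathcal C_{j-1}$ with $\pi(A\triangle A')\le3\cdot2^{-j}$. Put $f_{j,A}=1_A-1_{A'}$. By \eqref{eq:sigma}, $\sigma^2(f_{j,A})\le C2^{-j}$.

Only polynomially many functions occur for $j\le j_1$. By \eqref{eq:cover}, \eqref{eq:rem}, \eqref{eq:var} and \eqref{eq:piv}, the following hold outside an event of probability $o(1)$:
\[
 nD^*_{\mathscr A,\pi}(P_n)\le\max_{A\in\mathcal C_{j_1}}|\cM_n(1_A)|+n^{2/5}+1,
\]
\[
 V_n(f_{j,A})\le Cn2^{-j}+n^{3/5}\le Cn2^{-2j/5}\qquad(j\le j_1,\ A\in\mathcal C_j).
\]
Freedman's inequality \cite{Fr75} states that a martingale $\cM$ starting at zero, with increments bounded by $B$ and predictable variation $V$, satisfies
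\[
 \P(|\cM|\ge x,\ V\le v)\le2\exp\big(-x^2/(2v+2Bx)\big).
\]
Apply it to $\cM_n(f_{j,A})$ with $B=Ck$, $v=Cn2^{-2j/5}$ and $x=\sqrt n\,2^{-j/10}$. Since $Bx\le Cv$, the bound is $2\exp(-c2^{j/5})$. Now fix $j_0$ and follow parents from level $j_1$ to level $j_0$. Except with probability $o(1)+\sum_{j>j_0}C2^{Cj}\exp(-c2^{j/5})$ we obtain
\[
 \sqrt n\,D^*_{\mathscr A,\pi}(P_n)\le\max_{A\in\mathcal C_{j_0}}\frac{|\cM_n(1_A)|}{\sqrt n}+\sum_{j>j_0}2^{-j/10}+o(1).
\]
The maximum tends to zero in probability because $\sigma_*=0$. Letting $j_0\to\infty$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:digits}}\label{app:digits}

Fix $b\ge1$. There are $2^d$ cubes of level $b$ with vertex $(\frac12,\dots,\frac12,0)$, one for each orthant of $z$. Let the input be uniform in one of them. Then $z$ has a density bounded below on the part of a fixed ball $B(0,\eta)$ in that orthant. Independently of $z$, the input is permissive with probability bounded below. We construct a word $w$ of these cubes such that all measures $Q_w(x,\cdot)$ dominate one nonzero measure.

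Choose a ball $B(x^*,r)\subseteq G$ and $\theta\in(0,1)$ with $\theta(D+r)<\eta$. For $x\in G$ put $v=\theta(x^*-x)$. By convexity $B(x+v,\theta r)\subseteq G$. The word begins with all $2^d$ cubes in a fixed order. Some orthant contains at least a fraction $2^{-d}$ of $B(v,\theta r/4)$. With probability bounded below uniformly in $x$, the input for this orthant is permissive with $z\in B(v,\theta r/4)$, and the other proposed increments have total length at most $\theta r/4$. The distinguished proposal is then accepted, and the chain ends within $\eps=\theta r/2$ of $x+v$. It thus ends in the convex set $G_\eps=\{y:B(y,\eps)\subseteq G\}$, which also contains $x^*$.

Next use the cube of the positive orthant followed by that of the negative orthant. Choose $t>0$ with $t\sqrt d<\min(\eta,\eps/2)$. From any point of $G_{\eps/2}$, permissive inputs with increments in $(0,t)^d$ and then in $(-t,0)^d$ are both accepted. So the law of the total displacement dominates a constant times Lebesgue measure on $[-t/2,t/2]^d$.

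Repeat this pair $\lceil4D/t\rceil$ times, and divide the segment from the current point to $x^*$ into that many equal parts. From within distance $t/8$ of one division point, the chain reaches the ball of radius $t/8$ around the next one with density bounded below. All these balls lie in $G_{\eps/2}$. Hence $Q_w(x,\cdot)$ dominates a fixed multiple of Lebesgue measure on $B(x^*,t/8)$, and $\beta(w)<1$. \qed

\section{Proof of Theorem~\ref{thm:high}}\label{app:high}

Constants in this appendix depend only on $\ell$, and $d$ is large.

\begin{lemma}\label{lem:h}
The equation $h(\rho)=\bar a\rho$ has exactly one solution in $[-1,1)$. It is positive and satisfies
\[
 \frac{\ell^2\bar a}{4\pi}<1-\rho\le\frac{\ell^2}{4\pi\bar a^2}.
\]
\end{lemma}

\begin{proof}
We have $h(r)=\P(Z_1\le S,\,Z_2\le S)$, where $S$ is independent of $(Z_1,Z_2)$ and has density $\ell e^{-\ell t-\ell^2/2}$ on $t>-\ell/2$. Thus $h>0$ on $[-1,1]$, and there is no solution with $r\le0$. Expansion in Hermite polynomials shows that $h$ is a power series with nonnegative coefficients, so it is convex on $[0,1]$. The derivative of $\P(Z_1\le t,Z_2\le t)$ with respect to $r$ is $e^{-t^2/(1+r)}/(2\pi\sqrt{1-r^2})$. Integration over $t$ gives
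\begin{equation}\label{eq:hprime}
 h'(r)=\frac{\ell}{2\sqrt{\pi(1-r)}}\;e^{-\ell^2(1-r)/4}\;\Phi\Big(-\frac{\ell r}{\sqrt{2(1+r)}}\Big).
\end{equation}
For $0\le r<1$ the last factor lies between $\bar a/2$ and $1/2$.

Put $\eps=\ell^2\bar a/(4\pi)$. Since $\bar a\le e^{-\ell^2/8}$, we have $\eps\le2/(\pi e)<1/4$, and
\[
 \bar a-h(1-\eps)\ge\frac{\bar a\ell}2\sqrt{\frac\eps\pi}\,e^{-\ell^2\eps/4}=\bar a\eps\cdot\bar a^{-1/2}e^{-\ell^2\eps/4}>\bar a\eps .
\]
So the convex function $h(r)-\bar ar$ is positive at $0$, negative at $1-\eps$ and zero at $1$. It has exactly one zero $\rho$ in $(0,1)$, and $\rho<1-\eps$. Finally, $\bar a(1-\rho)=\bar a-h(\rho)\le\frac\ell2\sqrt{(1-\rho)/\pi}$ gives the upper bound.
\end{proof}

Write $z=\ell\xi/\sqrt d$ with $\xi$ standard normal in $\R^d$, and let $A_x$ be the indicator that the proposal from $x$ is accepted. Under $\pi_d$ we have $|X|^2/d\to1$ in probability. Call $x$ \emph{typical} if $|x|^2\le2d$. For typical $x$ and $|z|\le2\ell$ the proposal lies in $G$, and
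\begin{equation}\label{eq:acc}
 a(x,z)=\min\big\{1,\exp(-\langle x,z\rangle-|z|^2/2)\big\}.
\end{equation}
The event $|z|>2\ell$ has probability at most $e^{-cd}$.

By rotational symmetry $\E[zA_x]=-\gamma(x)x/d$ for a radial function $\gamma$, and $|\gamma(x)|\,|x|\le\ell\sqrt d$. Suppose that $|x|^2/d\to1$, $|y|^2/d\to1$ and $\langle x,y\rangle/d\to r$. Then $(\langle x,z\rangle,\langle y,z\rangle,|z|^2)$ converges in distribution to $(\ell Z_1,\ell Z_2,\ell^2)$, with bounded moments. Hence
\begin{equation}\label{eq:limits}
 \E[|z|^2A_x]\to\ell^2\bar a,\qquad\E[|z|^2(A_x-A_y)^2]\to2\ell^2(\bar a-h(r)),\qquad\gamma(x)\to\gamma_0,
\end{equation}
where $\gamma_0=-\E[\ell Z\min\{1,e^{-\ell Z-\ell^2/2}\}]=\ell^2\bar a/2$ by Gaussian integration by parts.

The drift computation in the first step of the next proof is that of \cite{PS22}. The remaining steps show that the stationary pair does not stay near the unstable fixed point.

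\begin{lemma}\label{lem:overlap}
If $(X,Y)$ has law $\pi_d^{(2)}$, then $\langle X,Y\rangle/d\to\rho$ in probability.
\end{lemma}

\begin{proof}
The bounded variable $r_d=1-|\Delta|^2/(2d)$ differs from $\langle X,Y\rangle/d$ by $o(1)$ in probability. Pass to a subsequence along which its law converges to a measure $\nu$ on $[-1,1]$.

\emph{Step 1: $\nu$ is concentrated on $\{\rho,1\}$.} Put
\[
 \Gamma=|\Delta'|^2-|\Delta|^2=2\langle\Delta,z\rangle(A_X-A_Y)+|z|^2(A_X-A_Y)^2 .
\]
Then $\E[\Gamma^2\mid X,Y]\le C$. By \eqref{eq:limits}, $\E[\Gamma\mid X,Y]-2\ell^2(\bar ar_d-h(r_d))\to0$ in probability, where $h$ is extended continuously to the left of $-1$. For smooth $\psi$, stationarity and Taylor's formula give
\[
 0=d\,\E\big[\psi(r_d-\Gamma/(2d))-\psi(r_d)\big]=-\tfrac12\E[\psi'(r_d)\Gamma]+o(1).
\]
Hence $\int\psi'(r)(\bar ar-h(r))\,\nu(\rd r)=0$ for all $\psi$, which proves the claim. It also follows that $\E[\Gamma\mid X,Y]\to0$ in probability.

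\emph{Step 2: very small differences are rare.} We first show that, for typical $x\ne y$,
\begin{equation}\label{eq:plow}
 p(x,y)\ge c\,|x-y|/\sqrt d .
\end{equation}
Let $e=(x-y)/|x-y|$, and let $\xi'$ be the projection of $\xi$ onto a two-dimensional subspace containing $x$ and $y$. With probability at least $c$ we have
\[
 \ell^2/2\le|z|^2\le4\ell^2,\qquad|\xi'|\le\ell/6,\qquad|\langle e,\xi'\rangle|\ge\ell/12 .
\]
On this event the exponents in \eqref{eq:acc} for $x$ and $y$ both lie in $[-3\ell^2,0]$, and they differ by at least $\ell^2|x-y|/(12\sqrt d)$. This proves \eqref{eq:plow}.

The volume of the ball of radius $\ell/2$, multiplied by $\|q\|_\infty$, is at most $(\exp(1/2)/2)^d\le0.83^d$. Apply \eqref{eq:flux} with $\psi(w)=1_{0<|w|\le\ell/2}/|w|$. Together with \eqref{eq:plow} this gives
\[
 \P(X,Y\text{ typical},\ 0<|\Delta|\le\ell/2)\le C\sqrt d\;0.83^d .
\]
By Theorem~\ref{thm:rwm}(ii), $\Delta\ne0$ almost surely. Hence $\P(|\Delta|\le\ell/2)\to0$.

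\emph{Step 3: small differences grow.} Put
\[
 \mathcal D=\sqrt d\;\E\big[|\Delta'|-|\Delta|\bigm|X,Y\big],
\]
so that $\E\mathcal D=0$. Let $e=\Delta/|\Delta|$, and let $z_\perp$ be the component of $z$ orthogonal to $e$. Since $\Delta'=\Delta+(A_X-A_Y)z$ and $|\Delta'|^2-\langle e,\Delta'\rangle^2=1_E|z_\perp|^2$, we have
\begin{equation}\label{eq:convex}
 |\Delta'|-|\Delta|\ge(A_X-A_Y)\langle e,z\rangle+\frac{1_E\,|z_\perp|^2}{2(|\Delta|+|z|)} .
\end{equation}
In particular $\mathcal D\ge-\ell$ everywhere.

Suppose that $X,Y$ are typical and $\ell/2<|\Delta|\le\eps\sqrt d$. By \eqref{eq:acc}, $|a(X,z)-a(Y,z)|\le|\langle\Delta,z\rangle|$ for $|z|\le2\ell$. So the first term in \eqref{eq:convex} contributes at least $-\ell^2\eps-o(1)$ to $\mathcal D$. We have $\ell/2\le|z_\perp|\le|z|\le2\ell$ except with exponentially small probability. By \eqref{eq:plow}, the second term therefore contributes at least $c|\Delta|/(|\Delta|+2\ell)-o(1)\ge c/5-o(1)$. We can thus fix $\eps>0$, with $1-\eps^2/2>\rho$, such that $\mathcal D\ge c_1>0$ on this event. By Steps 1 and 2 its probability tends to $\nu(\{1\})$.

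On the event $|\Delta|>\eps\sqrt d$ we use
\[
 |\Delta'|-|\Delta|=\frac{\Gamma}{2|\Delta|}-\frac{\Gamma^2}{2|\Delta|(|\Delta|+|\Delta'|)^2}.
\]
By Step 1, $\mathcal D\,1_{|\Delta|>\eps\sqrt d}\to0$ in probability. The remaining pairs have probability $o(1)$. Since $\mathcal D\ge-\ell$, we conclude that $0=\E\mathcal D\ge c_1\nu(\{1\})-o(1)$. Hence $\nu$ is the point mass at $\rho$.
\end{proof}

The next lemma is the conductance argument of \cite{ALPW22}, repeated for the truncated target.

\begin{lemma}\label{lem:gap}
For every bounded $F$ we have $\sigma^2(F)\le Cd\,\pi_d(F^2)$.
\end{lemma}

\begin{proof}
The event that $|z|^2\le2\ell^2$ and $\langle x,z\rangle\le-\ell^2|x|/\sqrt d$ has probability at least $\Phi(-\ell)/2$. On this event the proposal lies in $G$. It is always accepted if $|x|\ge\sqrt d$, and it is accepted with probability at least $e^{-\ell^2}$ otherwise. So the acceptance rate is at least a constant $a_0>0$ at every $x\in G$.

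If $H(x)\le H(y)$, a given proposed point is accepted from $y$ with at least the probability with which it is accepted from $x$. The two proposal distributions are within $|x-y|/(2\tau)$ in total variation. Hence $\|K(x,\cdot)-K(y,\cdot)\|_{\rm tv}\le1-a_0/2$ whenever $|x-y|\le a_0\tau$.

Let $\pi_d(S)\le1/2$. Put $S_1=\{x\in S:K(x,S^c)<a_0/4\}$ and $S_2=\{x\in S^c:K(x,S)<a_0/4\}$, and let $S_3$ be the rest of $G$. Then $\operatorname{dist}(S_1,S_2)\ge a_0\tau$, and reversibility gives $\int_SK(x,S^c)\,\pi_d(\rd x)\ge a_0\pi_d(S_3)/8$. A standard Gaussian restricted to a convex set satisfies
\[
 \pi_d(S_3)\ge c\operatorname{dist}(S_1,S_2)\,\pi_d(S_1)\,\pi_d(S_2)
\]
with an absolute constant $c$ \cite{CV14}. If $\pi_d(S_1)<\pi_d(S)/2$ or $\pi_d(S_2)<\pi_d(S^c)/2$, then $\pi_d(S_3)\ge\pi_d(S)/2$. Otherwise the displayed inequality gives $\pi_d(S_3)\ge c\,\pi_d(S)/\sqrt d$. So the conductance is at least $c/\sqrt d$.

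By Cheeger's inequality \cite{LS88}, the spectrum of $P$ on mean-zero functions lies below $1-c/d$. The spectral theorem and \eqref{eq:sigma} give the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
As in \cite{MV17}, we approximate the solution of the Poisson equation by that of the limiting diffusion. Put $\tilde g=d\,f/\gamma_0$ and $\tilde f=\tilde g-P\tilde g=\gamma f/\gamma_0$. By symmetry, \eqref{eq:limits} and bounded convergence,
\[
 \pi_d\big((f-\tilde f)^2\big)=\gamma_0^{-2}\,\E\big[(\gamma(X)-\gamma_0)^2|X|^2/d\big]\to0 .
\]
Lemma~\ref{lem:gap} gives $\sigma_*(f-\tilde f)\le\sigma(f-\tilde f)=o(\sqrt d)$. Since $\sigma$ and $\sigma_*$ are seminorms, it suffices to treat $\tilde f$.

The martingale increment of $\tilde f$ is $(d/\gamma_0)z_1A_x+\tilde f(x)$, and the second term is bounded in $L_2(\pi_d)$. By Lemma~\ref{lem:two}(i), $\pi_d^{(2)}$ is invariant under simultaneous permutations of the coordinates. So \eqref{eq:sigma}, \eqref{eq:formula}, \eqref{eq:limits} and Lemma~\ref{lem:overlap} give
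\begin{align*}
 \frac{\sigma^2(\tilde f)}d&=\frac{\E[|z|^2A_X]}{\gamma_0^2}+o(1)\to\frac4{\ell^2\bar a},\\
 \frac{\sigma_*^2(\tilde f)}d&=\frac{\E[|z|^2(A_X-A_Y)^2]}{2\gamma_0^2}+o(1)\to\frac{\ell^2(\bar a-h(\rho))}{\gamma_0^2}=\frac{4(1-\rho)}{\ell^2\bar a}.
\end{align*}
By Lemma~\ref{lem:h} the last expression lies in $(1/\pi,\,1/(\pi\bar a^3)]$, and $\bar a\to1$ as $\ell\to0$.
\end{proof}

\end{document}
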